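\documentclass[12pt,oneside]{amsart}

\usepackage[utf8]{inputenc}
\usepackage{amssymb}
\usepackage{hyperref}
\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}
\numberwithin{equation}{section}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dist}{dist}

\begin{document}

\title[Counting nodal controllers]{The number of collocated nodal controllers needed to stabilize the complex Ginzburg-Landau equation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We consider the complex Ginzburg-Landau equation on an interval, with Dirichlet conditions, diffusion $\lambda$, dispersion $\alpha$ and an at most cubic nonlinearity. The feedback measures and acts at the same $N$ nodes, with constant positive gains. For fixed $\alpha\neq0$ and $\lambda\to0$, the known criteria require a number of nodes of order $\lambda^{-1/2}$, which is the order of the number of unstable modes. We prove that the least number giving global exponential stabilization is asymptotic to $\ln(1/\lambda)/(4\ln\ln(1/\lambda))$ if the nodes share one gain, and to $\log_2\ln(1/\lambda)$ if each node has its own. Under a sector condition on the nonlinearity, the same asymptotics hold for steering to arbitrary solutions. We also show that the best linear damping rate produced by $N$ nodes with a common gain on $(0,L)$ is $N^2L^{-2}\lambda^{1/(2N+1)}|\lambda+i\alpha|^{2N/(2N+1)}$, up to absolute constants.
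\end{abstract}
\maketitle
\tableofcontents

\section{Introduction}

This paper is concerned with the complex Ginzburg-Landau equation (CGLE), the amplitude equation of an extended medium near an oscillatory instability \cite{AK}. On an interval it reads
\begin{equation}\label{cgle}
v_t-av_{xx}+b|v|^pv-\gamma v=0,\qquad v(0,t)=v(L,t)=0,
\end{equation}
where $a=\lambda+i\alpha$ and $b=\kappa+i\beta$. We assume throughout that $\lambda,\kappa,\gamma>0$, $\alpha,\beta\in\mathbb R$ and $0<p\le2$. The zero solution has about $\frac L\pi\sqrt{\gamma/\lambda}$ unstable modes, whatever the dispersion $\alpha$ may be.

By a \emph{controller} we mean distinct nodes $x_1,\dots,x_N\in(0,L)$ together with gains $\sigma_1,\dots,\sigma_N>0$. Given a solution $v$ of \eqref{cgle}, the controlled equation is
\begin{equation}\label{loop}
u_t-au_{xx}+b|u|^pu-\gamma u=-\sum_{j=1}^N\sigma_j\,(u-v)(x_j,t)\,\delta_{x_j},
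\end{equation}
again with Dirichlet conditions. The controller is \emph{stabilizing} if, for $v=0$, there are $K,\omega>0$ such that all solutions satisfy $\|u(t)\|_{L^2}\le Ke^{-\omega t}\|u(0)\|_{L^2}$.

Nodal feedback of this type was proposed by Azouani and Titi \cite{AT} for the Chafee-Infante equation. Kalantarova and \"Ozsar\i\ \cite{KO} applied it to the CGLE, with one node in each cell of length $h=L/N$ and a common gain $\sigma_j=\mu h$. They allow any $p>0$, and distinct measurement and actuation points within a cell. Their condition for stabilization is $4\gamma<\mu\le\lambda/h^2$, which can be met when $N>2L\sqrt{\gamma/\lambda}$. They also steer $u$ to an arbitrary $v$, using Fourier modes in place of nodes.

This count looks optimal in order, for two reasons. First, the nodes $jL/(N+1)$ do not see the mode $\sin((N+1)\pi x/L)$, so they can stabilize only if $N+1>\frac L\pi\sqrt{\gamma/\lambda}$. Second, for any nodes some nonzero combination of the first $N+1$ modes vanishes at all of them, so the same inequality is necessary for an estimate with $K=1$, as in \cite{KO}. Neither argument excludes irregular nodes with $K>1$. We therefore ask whether dispersion, which plays no role in the conditions of \cite{KO}, lowers the number of nodes, and by how much.

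Several related questions have been studied. Two nodes are determining for the cubic CGLE \cite{Ku}, but this does not provide a feedback. Backstepping stabilizes the linearized equation through one boundary actuator, using a nonlocal functional of the state \cite{ASK}. The recent version of Mantzavinos, \"Ozsar\i\ and Y\i lmaz \cite{MOY} reads as many Fourier modes as there are unstable ones, and it is local for the nonlinear equation. In the physics literature, the density of controllers for the CGLE is examined in \cite{BB}, and the inefficiency of periodic pinning arrays for coupled map lattices is pointed out in \cite{GCS}.

The closest works in method concern strings and beams with a pointwise damper, where the decay depends on Diophantine properties of its position \cite{JTZ,AmT,AHT,CPSST}. We borrow this idea. We also use the passage from stationary estimates to observability by a Fourier transform in time \cite{BZ,Mi}. The effect we find is akin to the enhancement of dissipation by a fast unitary flow \cite{CKRZ}. We are not aware of earlier results that stabilize \eqref{loop} with $o(\lambda^{-1/2})$ nodes, or that determine the optimal rate as a function of $N$, $\lambda$ and $\alpha$.

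Let $H=-a\partial_x^2+\sum_j\sigma_j\delta_{x_j}$, defined by its form on $H_0^1(0,L)$. The \emph{damping rate} of the controller is
$$\Lambda=\min\{\re\zeta:\ \zeta\text{ is an eigenvalue of }H\}.$$
We obtain the following results.
\begin{enumerate}
\item For $N$ nodes with a common gain, the best damping rate is $N^2L^{-2}|a|(\lambda/|a|)^{1/(2N+1)}$, up to absolute constants (Theorem \ref{rate}).
\item Let $\lambda\to0$, with $\alpha\ne0$ and the other parameters fixed. The least size of a stabilizing controller with a common gain is asymptotic to $\ln(1/\lambda)/(4\ln\ln(1/\lambda))$ (Corollary \ref{count1}).
\item In the same limit, the least size with individual gains is asymptotic to $\log_2\ln(1/\lambda)$ (Corollary \ref{count2}).
\item If $p|\beta|<2\kappa\sqrt{p+1}$, both asymptotics also hold for steering to every solution of \eqref{cgle}.
\end{enumerate}
In our decay estimates $K$ depends only on $p$, so there is no growing transient as $\lambda\to0$. The lower bounds on $N$ concern controllers as defined above. We make no claim about non-collocated or dynamic feedback.

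\begin{rem}[\emph{Solutions and linearization}]\label{wp}
Point evaluation is continuous on $H_0^1$ and $p\le2$. Hence the Galerkin method gives, for $L^2$ data, unique solutions in $C([0,\infty);L^2)\cap L^2_{loc}([0,\infty);H_0^1)$ that satisfy the energy identity.

A stabilizing controller must have $\Lambda>\gamma$. Indeed, take $u(0)=s\phi$ with $\phi$ an eigenfunction of $H$, and let $s\to0$. On bounded time intervals $y=u/s$ stays bounded in $L^\infty L^2\cap L^2H_0^1$, so $s^p|y|^py\to0$ in $L^1L^2$. Thus $y(t)\to e^{t(\gamma-H)}\phi$, and this limit must decay.
\end{rem}

Below, $c$ and $C$ are positive absolute constants that may change from line to line. In Section \ref{sec2} and in all proofs we normalize
$$L=\pi,\qquad |a|=1,\qquad\alpha\ge0.$$
This is achieved by conjugation and scaling. The scaling divides $a$ by $|a|$, the quantities $\gamma,b,\Lambda$ by $\pi^2|a|/L^2$, and the gains by $\pi|a|/L$.

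\section{Steering solutions by a stationary estimate}\label{sec2}

We first reduce stabilization and steering to an inequality for an ordinary differential equation. Put $C_p=p/(2\sqrt{p+1})$. We treat two cases together, each with its own constant $m\in(0,1]$:
\begin{itemize}
\item[(S1)] $v=0$, $\beta$ is arbitrary, and $m=\kappa/|b|$;
\item[(S2)] $v$ is any solution of \eqref{cgle}, $C_p|\beta|<\kappa$, and $m=\dfrac{\kappa-C_p|\beta|}{|b|(1+C_p^2)^{1/2}}$.
\end{itemize}
The goal is the estimate
\begin{equation}\label{goal}
\|u(t)-v(t)\|\le K_pe^{-\gamma t}\|u(0)-v(0)\|,\qquad t\ge0,
\end{equation}
for all solutions of \eqref{loop}. Here $\|\cdot\|$ is the $L^2$ norm and $K_p$ depends only on $p$.

Let $A=-\partial_x^2$ with Dirichlet conditions, and let $e_n=\sqrt{2/\pi}\sin nx$. Set
\begin{gather*}
P(\phi)=\sum_j\sigma_j|\phi(x_j)|^2,\qquad D(\phi)=\lambda\|\phi'\|^2+P(\phi),\\
\|f\|_*^2=\sum_{n\ge1}n^{-4/3}|\langle f,e_n\rangle|^2.
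\end{gather*}
Then $\|f\|_*\le C\|f\|_{L^1}$ and $|\langle f,\phi\rangle|\le\|f\|_*\|\phi'\|$. We consider solutions $\phi\in H_0^1$ of
\begin{equation}\label{helm}
-\phi''-E\phi=f+\mathfrak g,\qquad \mathfrak g=g+\sum_jc_j\delta_{x_j},\qquad |c_j|\le\sigma_j|\phi(x_j)|,
\end{equation}
where $E\in\mathbb R$, $g\in L^2$ and $\|f\|_*<\infty$. Let $R,\varepsilon>0$ with $\varepsilon^2\ge\lambda/R$. We say that the controller has \emph{property $O(R,\varepsilon)$} if \eqref{helm} with $E\le R/\lambda$ always implies
\begin{equation}\label{obs}
\|\phi\|^2\le R^{-1}P(\phi)+R^{-2}\|g\|^2+\varepsilon^2\|f\|_*^2.
\end{equation}

\begin{thm}\label{crit}
A controller with property $O(R,\varepsilon)$ has $\Lambda\ge R/7$. If moreover $\gamma\le R/24$ and $\varepsilon\gamma\le cm$, then \eqref{goal} holds in either of the cases {\rm(S1)} and {\rm(S2)}.
\end{thm}

\subsection{Proof of the decay estimate}
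We claim that if $\tau\in\mathbb R$ and $(H+i\tau)\phi=f+g$, then
\begin{equation}\label{hautus}
\|\phi\|^2\le 6R^{-1}D(\phi)+4R^{-2}\|g\|^2+2\varepsilon^2\|f\|_*^2.
\end{equation}
Suppose first that $\lambda|\tau|\le R/2$. Multiplication by $\bar a$ gives \eqref{helm} with $E=-\alpha\tau$, and with $\bar af$ and $\bar ag-i\lambda\tau\phi$ in place of $f$ and $g$. Since
$$R^{-2}\|\bar ag-i\lambda\tau\phi\|^2\le2R^{-2}\|g\|^2+\tfrac12\|\phi\|^2,$$
the claim follows from \eqref{obs}. If $\lambda|\tau|>R/2$, we pair the equation with $\phi$ and take imaginary parts:
$$|\tau|\|\phi\|^2\le\|\phi'\|^2+\|g\|\|\phi\|+\|f\|_*\|\phi'\|.$$
Hence $\|\phi\|^2\le3|\tau|^{-1}\|\phi'\|^2+\tau^{-2}\|g\|^2+|\tau|^{-1}\|f\|_*^2$, which again gives \eqref{hautus}.

If $H\phi=\zeta\phi$, then $D(\phi)=\re\zeta\,\|\phi\|^2$. Taking $\tau=-\im\zeta$, $f=0$ and $g=(\re\zeta)\phi$, we find $1\le6s+4s^2$ for $s=\re\zeta/R\ge0$. Thus $\Lambda\ge R/7$.

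Now put $z=u-v$ and $F=b(|u|^pu-|v|^pv)$. Then $z_t+Hz=\gamma z-F$, and
\begin{equation}\label{energy}
\frac12\frac d{dt}\|z\|^2+D(z)+\re(F,z)=\gamma\|z\|^2.
\end{equation}
The number $w=(|u|^pu-|v|^pv)\bar z$ satisfies the standard bound $\re w\ge2^{-p}|z|^{p+2}$. It also satisfies $|\im w|\le C_p\re w$, by \cite[Lemma 2.1]{OY}. In both cases we therefore have, pointwise,
$$\re(F\bar z)\ge m|F||z|\ge\tfrac14m|b||z|^{p+2}.$$
In particular $e^{-\gamma t}\|z(t)\|$ is nonincreasing. Moreover $y=\|z\|^p$ obeys $y'\le p\gamma y-cpm|b|y^2$, so that
$$\|z(t)\|^p\le C\gamma/(m|b|)\qquad\text{for }t\ge t_0:=1/(p\gamma).$$
The same bound holds for $v$, because $\kappa\ge m|b|$. Since $|F|\le C|b|(|z|+|v|)^p|z|$ and $p\le2$, for $t\ge t_0$ we get
\begin{equation}\label{Fest}
\|F\|_{L^1}^2\le C|b|\int(|z|+|v|)^pdx\int|F||z|\,dx\le\frac{C\gamma}{m^2}\re(F,z).
\end{equation}

Let $t_1=t_0+1/\gamma$ and $t_2>t_1$. Let $\chi$ be the continuous function that vanishes for $t\le t_0$, is affine on $[t_0,t_1]$, equals $e^{\gamma(t-t_1)}$ on $[t_1,t_2]$, and is a multiple of $e^{-\gamma t}$ afterwards. With $q=(\chi'+\gamma\chi)/(4\gamma)$ we have
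$$(\partial_t+H)(\chi z)=4\gamma qz-\chi F.$$
By \eqref{energy} and the boundedness of $\|z\|$, both $\chi\|z_x\|$ and $\chi\|F\|_*$ lie in $L^2(\mathbb R)$. We take the Fourier transform in $t$, apply \eqref{hautus} for almost every $\tau$, and use Plancherel's theorem. In view of \eqref{Fest} and the assumptions on $\gamma$, this gives
$$\int\chi^2\|z\|^2dt\le\frac1{4\gamma}\int\chi^2\big(D(z)+\re(F,z)\big)dt+\int q^2\|z\|^2dt.$$
By \eqref{energy}, the first term on the right equals $\int\chi q\|z\|^2dt$. Now $q=\chi/2$ on $(t_1,t_2)$ and $q=0$ afterwards, while $\chi\le1$ and $0\le q\le1/2$ on $(t_0,t_1)$. Letting $t_2\to\infty$, we obtain
$$\int_{t_1}^\infty e^{2\gamma(t-t_1)}\|z\|^2dt\le3\int_{t_0}^{t_1}\|z\|^2dt\le\frac3\gamma e^{2\gamma t_1}\|z(0)\|^2.$$
Finally, $\gamma t_1=1+1/p$ and $\|z(t)\|^2\le e^2\gamma\int_{t-1/\gamma}^t\|z\|^2ds$. This proves \eqref{goal} for $t\ge t_1+1/\gamma$. For earlier times it follows from $\|z(t)\|\le e^{\gamma t}\|z(0)\|$.\qed

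\subsection{Two estimates for the stationary equation}
The first estimate covers low frequencies.

\begin{lem}\label{low}
Divide $[0,\pi]$ into closed cells of length $h$ and choose a point $y_i$ in each. If \eqref{helm} holds with $E\le(3h)^{-2}$, then
$$\|\phi\|^2\le C\Big(h\sum_i|\phi(y_i)|^2+h^2P(\phi)+h^4\|g\|^2+h^2\|f\|_*^2\Big).$$
\end{lem}
\begin{proof}
Pairing \eqref{helm} with $\phi$ gives
$$\|\phi'\|^2\le2E\|\phi\|^2+2P(\phi)+2\|g\|\|\phi\|+\|f\|_*^2.$$
Insert this in $\|\phi\|^2\le2h\sum_i|\phi(y_i)|^2+2h^2\|\phi'\|^2$, and use $4h^2E\le4/9$.
\end{proof}

For $E=k^2$ we compare $\phi$ with a \emph{sinusoid}, that is, a complex solution of $\omega''+k^2\omega=0$ on $\mathbb R$. Every sinusoid satisfies
\begin{equation}\label{interp}
\omega(x)\sin k(y'-y)=\omega(y)\sin k(y'-x)+\omega(y')\sin k(x-y).
\end{equation}
We write $|\mathfrak g|$ for the total variation measure of $\mathfrak g$.

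\begin{lem}\label{sinus}
Let \eqref{helm} hold with $E=k^2$, $k\ge1/10$, and put $r=(A-k^2-ik)^{-1}f$. Then
\begin{equation}\label{rest}
|r(x)|\le C\min\{k^{-1/3},\,k^{2/3}x+x^{5/6}\}\|f\|_*.
\end{equation}
For an interval $W=(\xi,\xi')\subset(0,\pi)$, put $\mathcal E_W=k^{-1}|\mathfrak g|(W)+k^{-1/3}\|f\|_*$. There is a sinusoid $\omega$ such that
\begin{equation}\label{volt}
|\phi(x)-r(x)-\omega(x)|\le C\min\{1,k(x-\xi)\}\,\mathcal E_W,\qquad x\in\overline W.
\end{equation}
In particular $|\phi-\omega|\le C\mathcal E_W$ on $\overline W$.
\end{lem}
\begin{proof}
By the Cauchy-Schwarz inequality,
$$|r(x)|^2\le\|f\|_*^2\sum_n\frac{n^{4/3}\min\{1,nx\}^2}{(n^2-k^2)^2+k^2}.$$
The denominator is at least $k^2((n-k)^2+1)$, so the terms with $n\le2k$ contribute at most $Ck^{-2/3}\min\{1,kx\}^2$. For $n>2k$ it is at least $cn^4$, and these terms contribute at most $C\min\{k^{-5/3},x^{5/3}\}$. This proves \eqref{rest}.

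The function $\psi=\phi-r$ solves $-\psi''-k^2\psi=\mathfrak g-ikr$. Let $\omega$ have the same Cauchy data as $\psi$ at $\xi+$. Then $\omega(x)-\psi(x)$ is the integral of $k^{-1}\sin k(x-y)$ over $y\in(\xi,x)$ against the measure $\mathfrak g-ikr$, and \eqref{volt} follows.
\end{proof}

\section{$L^2$-stabilization with a common gain}

Throughout this section $\sigma_1=\dots=\sigma_N=\sigma$, as in \cite{AT,KO}. We write $h=L/N$, $J_j=((j-1)h,jh)$, and
$$\theta=\Big(\frac\lambda{|a|}\Big)^{1/(2N+1)},\qquad\Gamma_N=\frac{|a|N^2\theta}{L^2}.$$

\begin{thm}[Optimal rate]\label{rate}
Every controller with $N$ nodes and a common gain has $\Lambda\le C\Gamma_N$. Conversely, there are nodes $x_j\in J_j$ such that $\Lambda\ge c\Gamma_N$ for the gain $\sigma=\pi|a|N/(L\theta)$.
\end{thm}

\begin{thm}[Global decay]\label{global}
The controller in the second part of Theorem \ref{rate} can be chosen so that \eqref{goal} holds, in either of the cases {\rm(S1)} and {\rm(S2)}, whenever
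\begin{equation}\label{cond}
\gamma\le c\,\Gamma_N\qquad\text{and}\qquad\gamma\le c\,m\,\frac{|a|}{L^2}N^{1/3}\theta^{(1-N/4)_+}.
\end{equation}
\end{thm}

For example, one node suffices if $\gamma\le cmL^{-2}\lambda^{1/3}|a|^{2/3}$. For fixed $m$, this allows a number of unstable modes of order $(|a|/\lambda)^{1/3}$. We do not claim that the second condition in \eqref{cond} is sharp, but it is inactive in both of the following limits.

\begin{cor}\label{count1}
{\rm(i)} Let $\lambda\to0$, with $\alpha\ne0$ and $L,\gamma,b,p$ fixed. The least size $N_c$ of a stabilizing controller with a common gain satisfies
$$N_c=\Big(\frac14+o(1)\Big)\frac{\ln(1/\lambda)}{\ln\ln(1/\lambda)}.$$
If $C_p|\beta|<\kappa$, the same formula holds for the least size that gives \eqref{goal} for every solution $v$ of \eqref{cgle}.

{\rm(ii)} Fix $N,\lambda,L,b,p$. For large $|\alpha|$, the supremum of those $\gamma$ that admit a stabilizing controller with $N$ nodes and a common gain lies between $c\Gamma_N$ and $C\Gamma_N$.
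\end{cor}
\begin{proof}
By Remark \ref{wp} and Theorem \ref{rate}, the inequality $\gamma<C\Gamma_N$ is necessary. The quantity $N^2\theta$ increases with $N$. Put $\ell=\ln(|a|/\lambda)$. If $N\sim s\ell/\ln\ell$ with $s>0$ fixed, then
$$\ln(N^2\theta)=\Big(2-\frac1{2s}+o(1)\Big)\ln\ell.$$
So $\Gamma_N\to0$ for $s<1/4$, while for $s>1/4$ both conditions in \eqref{cond} eventually hold. This proves (i). In (ii) we have $\theta\to0$, so the first condition in \eqref{cond} eventually implies the second.
\end{proof}

\subsection{Choice of the nodes}
The gaps between the nodes must be irregular on every scale, and no mode in the relevant range may be small at all nodes. Put
$$\eta=\min\Big\{1,\frac4{3N}\Big\},\qquad s_n=\Big(\frac1N\sum_j\sin^2nx_j\Big)^{1/2}.$$

\begin{lem}\label{nodes}
There are $x_j\in J_j$ with the following properties.
\begin{enumerate}
\item[(a)] The gaps $d_j=x_{j+1}-x_j$ satisfy $|d_i-d_j|\ge h/(8|i-j|)$ for $i\ne j$.
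\item[(b)] $s_n\ge c\min\{1,n/N^2\}\max\{\theta,n^{-\eta}\}$ for $1\le n\le2N\theta^{-N}$.
\end{enumerate}
\end{lem}
\begin{proof}
Recall that $\dist(n\sqrt2,\mathbb Z)\ge1/(4n)$. For $N=1$ we take $x_1=\pi(\sqrt2-1)$, so that $s_n\ge1/(2n)$ and (b) holds.

For $N\ge2$, let $y_j=h(j-1+\{j^2/\sqrt2\})$, where the braces denote the fractional part. The $i$th and $j$th gaps of this sequence differ by $h(i-j)\sqrt2$ modulo $h$, hence by at least $h/(4|i-j|)$. Choose intervals $I_j\subset J_j$ of length $h/(32N)$ containing $y_j$. Then (a) holds for any $x_j\in I_j$.

Let the $x_j$ be independent and uniform in $I_j$. The residue of $nx_j$ modulo $\pi$, taken in $[-\pi/2,\pi/2)$, has density at most $C\max\{1,N^2/n\}$. If $s_n\le t$, the vector of residues lies in a ball of radius $\frac\pi2t\sqrt N$ in $\mathbb R^N$, whose volume is at most $(Ct)^N$. Therefore
$$\mathbb P\big(s_n\le t\min\{1,n/N^2\}\big)\le(Ct)^N.$$
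Take $t=c\max\{\theta,n^{-\eta}\}$ and sum over $n\le2N\theta^{-N}$. Since $\eta N=4/3$, property (b) fails with probability at most $(Cc)^N(2N+\sum_nn^{-4/3})$. This is less than $1$ for a small absolute constant $c$.
\end{proof}

\subsection{Proof of stabilization}
Take the nodes of Lemma \ref{nodes} and $\sigma=N/\theta$. Let \eqref{helm} hold with $E\le N^2\theta/\lambda=N^2\theta^{-2N}$, and put
$$X^2=\frac{P(\phi)}{N^2\theta}+\frac{\|g\|^2}{N^4}.$$
We shall prove that
\begin{equation}\label{target}
\|\phi\|\le C\big(X+N^{-1/3}\theta^{-(1-N/4)_+}\|f\|_*\big).
\end{equation}
This gives $O(R,\varepsilon)$ with $R=cN^2\theta$ and $\varepsilon=CN^{-1/3}\theta^{-(1-N/4)_+}$. Theorem \ref{crit} then yields Theorem \ref{global} and the second part of Theorem \ref{rate}. By the definition of $X$,
\begin{equation}\label{Xest}
\frac1N\sum_j|\phi(x_j)|^2\le\theta^2X^2,\qquad\sum_j|\mathfrak g|(J_j)^2\le CN^3X^2.
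\end{equation}

If $E\le(3h)^{-2}$, then \eqref{target} follows from Lemma \ref{low}. Otherwise $E=k^2$ with $kh>1/3$, and in particular $k>1/10$. Put $l=\lceil28kh\rceil$, so that $10\le l\le31kh$.

\emph{Case I: $l\le N$.} Divide $(0,\pi)$ into windows $W$, each made of between $l$ and $2l$ consecutive cells. A window contains at least $l-1$ gaps $d_j$. Their lengths lie in $(0,2h)$ and are $h/(16l)$-separated by (a).

Let $\epsilon_0=1/900$. The set of $d\in(0,2h)$ with $\dist(kd,\pi\mathbb Z)\le\epsilon_0$ is covered by at most $kh+2\le7kh$ intervals of length $2\epsilon_0/k$. The number of gaps of the window in this set is thus at most
$$7kh\Big(\frac{32\epsilon_0l}{kh}+1\Big)\le\frac l2.$$
So at least $l/4$ gaps have $|\sin kd_j|\ge\sin\epsilon_0$. By \eqref{interp}, every sinusoid satisfies $l\sup|\omega|^2\le C\sum_{x_j\in W}|\omega(x_j)|^2$. Lemma \ref{sinus} now gives
$$\|\phi\|_{L^2(W)}^2\le Ch\sum_{x_j\in W}|\phi(x_j)|^2+Clh\,\mathcal E_W^2.$$
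Since $l/k\le31h$, we also have
$$lh\,\mathcal E_W^2\le Ch^3\sum_{J_j\subset W}|\mathfrak g|(J_j)^2+C|W|k^{-2/3}\|f\|_*^2.$$
Summing over the windows and using \eqref{Xest} and $k\ge cN$, we obtain \eqref{target}.

\emph{Case II: $l>N$.} Then $k\ge cN^2$. Apply Lemma \ref{sinus} to $W=(0,\pi)$. Here $\omega(0)=0$, so $\omega=B\sin kx$, and by \eqref{Xest}
$$\mathcal E_W\le CN^2k^{-1}X+k^{-1/3}\|f\|_*.$$
Let $n$ be the positive integer nearest to $k$. Then $n$ is comparable to $k$, $n\le2N\theta^{-N}$, and $|k-n|\le9/10$. As $\phi(\pi)=0$, we have $|B||k-n|\le C|B\sin k\pi|\le C\mathcal E_W$. Hence $|\phi(x)-B\sin nx|\le C\mathcal E_W$ on $[0,\pi]$. Evaluation at the nodes gives $|B|s_n\le\theta X+C\mathcal E_W$, and (b) yields
$$\|\phi\|\le CX+C\min\{\theta^{-1},n^\eta\}\big(N^2n^{-1}X+n^{-1/3}\|f\|_*\big).$$
Since $\eta\le1$ and $n\ge cN^2$, we have $N^2n^{\eta-1}\le CN^{2\eta}\le C$. For $N\ge4$ we have in the same way $n^{\eta-1/3}\le CN^{-2/3}$. For $N\le3$,
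$$\min\{\theta^{-1},n^\eta\}\le\theta^{-(1-N/4)}n^{\eta N/4}\le\theta^{-(1-N/4)}n^{1/3}.$$
This completes the proof of \eqref{target}.\qed

\subsection{Proof of optimality}\label{opt}
Since $H$ is not normal in general, an approximate eigenfunction does not by itself bound $\Lambda$, and we have to locate true eigenvalues. We begin with an identity that holds for arbitrary gains. Put
$$T=\bar aH=A+\bar aV,\qquad V=\sum_j\sigma_j\delta_{x_j}.$$
The eigenvalues $\nu$ of $T$, counted with algebraic multiplicity, satisfy $\re\nu\ge1$ and $\im\nu\le0$. Each of them gives
$$\Lambda\le\re(a\nu)=\lambda\re\nu+\alpha|\im\nu|\le|\nu|.$$
The resolvents of $T$ and $A$ differ by an operator of rank at most $N$, so they are of trace class. For a trace class operator, the eigenvalues sum to the trace (Lidskii), and their moduli sum to at most the trace norm (Weyl); see \cite{GK}.

Let $E\in\mathbb R$ lie outside the spectrum of $T$, and let $w=(T^*-E)^{-1}f$. Then $\im((T-E)^{-1}f,f)=\alpha P(w)$ and $|w(x_j)|=|(f,(T-E)^{-1}\delta_{x_j})|$. Summing over an orthonormal basis gives the classical trace identity for dissipative operators in the form
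\begin{equation}\label{trace}
\sum_\nu\frac{|\im\nu|}{|\nu-E|^2}=\alpha\sum_j\sigma_j\|(T-E)^{-1}\delta_{x_j}\|^2.
\end{equation}
We now return to a common gain $\sigma$, with arbitrary nodes.

\emph{Step 1: a large gain traps a low mode.} Let $\varphi_j\in H_0^1$ be the piecewise linear hat functions of the nodes. Put $\Phi y=\sum_jy_j\varphi_j$ for $y\in\mathbb C^N$, and let $S$ be the positive matrix with entries $(\varphi_i',\varphi_j')$. Let $A_\infty$ be $-\partial_x^2$ with Dirichlet conditions at $0$, at $\pi$ and at all nodes.

The space $H_0^1$ is the direct sum of the range of $\Phi$ and the space of functions vanishing at the nodes. This sum is orthogonal for the form of $T$. Consequently,
$$T^{-1}=A_\infty^{-1}+\Phi(S+\bar a\sigma)^{-1}\Phi^*,$$
and $T^{-1}\delta_{x_j}$ is the $j$th column of $\Phi(S+\bar a\sigma)^{-1}$. Since $\re a>0$, the matrix $(S+\bar a\sigma)^{-1}$ has norm at most $1/\sigma$ and nonnegative real part. Also $\sum_j\|\varphi_j\|^2\le\pi$. Let $\ell_0,\dots,\ell_N$ be the lengths of the subintervals cut out by the nodes. From \eqref{trace} and Lidskii's theorem we get
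\begin{equation}\label{two}
\sum_\nu\frac{|\im\nu|}{|\nu|^2}\le\frac\pi\sigma,\qquad
\sum_\nu\frac1{|\nu|}\ge\tr A_\infty^{-1}=\sum_i\frac{\ell_i^2}6\ge\frac{\pi^2}{12N}.
\end{equation}

For $t>0$, put $G_t=(A+t)^{-1/2}$. Then $(T+t)^{-1}=G_t(I+\bar aG_tVG_t)^{-1}G_t$, and the middle factor is a contraction. Weyl's inequality gives
$$\sum_{|\nu|\ge t}\frac1{|\nu|}\le2\sum_\nu\frac1{|\nu+t|}\le2\tr(A+t)^{-1}\le\frac\pi{\sqrt t}.$$
With $t=64N^2$ it follows that $\sum_{|\nu|<t}|\nu|^{-1}\ge2/(5N)$. Comparing with the first inequality in \eqref{two}, we find an eigenvalue with $|\nu|<64N^2$ and $|\im\nu|\le8N|\nu|/\sigma$. Therefore
$$\Lambda\le64N^2\min\{1,\lambda+8N/\sigma\}.$$
Since $\lambda\le\theta$, this proves $\Lambda\le CN^2\theta$ if $\theta\ge1/2$ or $\sigma\ge N/\theta$.

\emph{Step 2: a small gain misses a high mode.} Let $\theta<1/2$ and $\sigma<N/\theta$. Then $\alpha\ge1/2$. Put $Q=\lfloor1/(2\theta)\rfloor\ge1/(4\theta)$. By Dirichlet's box principle there is a positive multiple $n$ of $500N^2$ such that
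$$n\le500N^2Q^N,\qquad|\sin nx_j|\le\pi/Q\quad\text{for all }j.$$
The vectors $w_l=(e_l(x_j))_j\in\mathbb R^N$ satisfy $|w_l|^2\le N$ and $|w_n|^2\le101N\theta^2$.

Put $\rho=500N^2\theta\le n/2$. On the disc $|\nu-n^2|\le\rho$ we have $|l^2-\nu|\ge n|l-n|/2$ for $l\ne n$. The matrix
$$G(\nu)=\sum_{l\ne n}\frac{w_lw_l^{\mathsf T}}{l^2-\nu}$$
is therefore holomorphic near this disc. Its imaginary part $(G-G^*)/(2i)$ has norm at most $14\rho N/n^2\le1/(4\sigma)$. Hence $\im(a/\sigma+G)\ge1/(4\sigma)$, and the vector $y(\nu)=(a/\sigma+G(\nu))^{-1}w_n$ satisfies
$$|w_n^{\mathsf T}y(\nu)|\le4\sigma|w_n|^2\le404N^2\theta<\rho.$$
By Rouch\'e's theorem, the equation $\nu-n^2=w_n^{\mathsf T}y(\nu)$ has a root in the disc. For this root, set
$$\phi=e_n-\sum_{l\ne n}\frac{w_l^{\mathsf T}y}{l^2-\nu}\,e_l\in H_0^1.$$
Then $(A-\nu)\phi=-\sum_jy_j\delta_{x_j}$ and $(\phi(x_j))_j=w_n-Gy=(a/\sigma)y$. Thus $T\phi=\nu\phi$. Recalling that $\lambda=\theta^{2N+1}$, we conclude that
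$$\Lambda\le\lambda n^2+\rho\le500^2N^44^{-N}\theta+500N^2\theta\le CN^2\theta.$$
This completes the proof of Theorem \ref{rate}.\qed

\section{$L^2$-stabilization with individual gains}

The two steps above show that a common gain is a compromise between low and high frequencies. If the gains are free, each node can serve its own band of frequencies. We shall see that one more node essentially squares the range of frequencies under control, and that no design does better.

\begin{thm}[Global decay]\label{cascade}
In either of the cases {\rm(S1)} and {\rm(S2)}, there is a controller, independent of $v$, that gives \eqref{goal} and has
$$N\le\log_2\Big(2+\ln\frac{|a|}\lambda\Big)+C\Big(1+\frac{\gamma L^2}{m|a|}\Big)^3.$$
\end{thm}

\begin{thm}[Optimality]\label{lower}
Let $|\alpha|\ge\lambda$ and $0<\rho\le1$. Every controller with $N$ nodes has
$$\Lambda\le\frac{\pi^2}{L^2}\Big(\rho|a|+\lambda\,(CN^4/\rho)^{2^{N+1}}\Big).$$
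\end{thm}

\begin{cor}\label{count2}
Let $\lambda\to0$, with $\alpha\ne0$ and $L,\gamma,b,p$ fixed. The least size of a stabilizing controller is
$$(1+o(1))\log_2\ln(1/\lambda).$$
If $C_p|\beta|<\kappa$, the same formula holds for the least size that gives \eqref{goal} for every solution $v$ of \eqref{cgle}.
\end{cor}
\begin{proof}
The upper bound is Theorem \ref{cascade}. For the lower bound, fix $\rho$ so small that $\pi^2\rho|a|/L^2\le\gamma/2$ for all small $\lambda$. By Remark \ref{wp} and Theorem \ref{lower}, the quantity $2^N\ln(N+1)$ is then at least a fixed positive multiple of $\ln(1/\lambda)$. It remains to take logarithms.
\end{proof}

\subsection{Proof of stabilization}
Let $M\ge1$ be an integer, and put $h=\pi/(40M)$ and $J=\lceil\log_2(2+\ln(1/\lambda))\rceil$. Define
$$k_j=4^{2^j}M,\qquad\text{so that}\qquad k_j=k_{j-1}^2/M\quad\text{and}\quad k_J^2\ge M/\lambda.$$
The controller consists of two groups of nodes:
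\begin{itemize}
\item the points $h,2h,\dots,\pi-h$, each with gain $1$;
\item the points $\xi_j=1/k_j$, with gain $k_j$, for $1\le j\le J$.
\end{itemize}
Note that $\xi_1<h$. We also put $\xi_{J+1}=0$.

We shall show that \eqref{helm} with $E\le k_J^2$ implies
\begin{equation}\label{U}
\|\phi\|\le CU,\qquad U=(P(\phi)/M)^{1/2}+M^{-1}\|g\|+M^{-1/3}\|f\|_*.
\end{equation}
This gives $O(cM,CM^{-1/3})$. Theorem \ref{cascade} then follows from Theorem \ref{crit} on taking $M=\lceil C(1+\gamma/m)^3\rceil$, since $N=40M-1+J$.

For $E\le k_0^2$, estimate \eqref{U} follows from Lemma \ref{low}, because $k_0h=\pi/10<1/3$. Otherwise $E=k^2$ with $k_{j-1}<k\le k_j$ for some $1\le j\le J$. Then
\begin{equation}\label{band}
k\ge M,\qquad k\xi_j\le1,\qquad k_j\le k^2/M.
\end{equation}
The gains of the nodes in $W=(\xi_{j+1},\pi)$ sum to at most $Ck_j$. Hence $|\mathfrak g|(W)\le C\|g\|+C(k_jP(\phi))^{1/2}$, and so $\mathcal E_W\le CU$.

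Let $r$ and $\omega$ be given by Lemma \ref{sinus}. At the two points $x=\xi_j$ and $x=\xi_{j+1}$, the bounds \eqref{band} and \eqref{rest} give
$$|\phi(x)|\le\xi_j(k_jP(\phi))^{1/2}\le k\xi_jU,\qquad |r(x)|\le Ck^{2/3}\xi_j\|f\|_*\le Ck\xi_jU.$$
In the second estimate we used $\xi_j^{-1/6}\le k^{1/3}$. By \eqref{volt},
$$|\omega(\xi_j)|+|\omega(\xi_{j+1})|\le Ck\xi_jU.$$
On the other hand, $\xi_{j+1}\le\xi_j/16$, so $\sin k(\xi_j-\xi_{j+1})\ge k\xi_j/2$. Now \eqref{interp} shows that $\sup|\omega|\le CU$. Therefore $|\phi|\le CU$ on $W$.

It remains to treat the intervals $I=(\xi_{i+1},\xi_i)$ with $j<i\le J$. They contain no nodes, so $\mathcal E_I\le CU$, and $|\phi|\le U$ at their endpoints. Since $k|I|\le1$, formula \eqref{interp} bounds any sinusoid on $I$ by the sum of its moduli at the endpoints. Lemma \ref{sinus} thus gives $|\phi|\le CU$ on $I$, and \eqref{U} is proved.\qed

\subsection{Proof of optimality}
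We keep the notation of Section \ref{opt}. The hypothesis of Theorem \ref{lower} gives $\alpha\ge1/2$. The next lemma lets us pass from an approximate eigenfunction to an eigenvalue, losing only a factor $N$.

\begin{lem}\label{quasi}
Let $E\in\mathbb R$ and $0<\rho\le1$, and suppose that $T$ has no eigenvalue with $|\nu-E|<\rho$. If $\phi\in H_0^1$ and $(T-E)\phi=\sum_jc_j\delta_{x_j}$, then
$$\|\phi\|^2\le\frac{CN}\rho\sum_j\frac{|c_j|^2}{\sigma_j}.$$
\end{lem}
\begin{proof}
Put $\zeta=E+i\rho$. Every eigenvalue satisfies $|\nu-\zeta|\le2|\nu-E|$, so the left side of \eqref{trace} is at most
$$4\sum_\nu\frac{|\im\nu|+\rho}{|\nu-\zeta|^2}=4\im\tr(T-\zeta)^{-1}.$$
The resolvents of $T$ and $A$ at $\zeta$ have norm at most $1/\rho$, and their difference has rank at most $N$. Hence
$$\im\tr(T-\zeta)^{-1}\le\frac{2N}\rho+\sum_n\frac\rho{(n^2-E)^2+\rho^2}\le\frac{CN}\rho.$$
Now apply the Cauchy-Schwarz inequality to $\phi=\sum_jc_j(T-E)^{-1}\delta_{x_j}$ and use \eqref{trace}.
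\end{proof}

To prove Theorem \ref{lower}, label the nodes so that $\sigma_1\le\dots\le\sigma_N$. Let $Z\ge2N$ be an integer, and put
$$Q_j=\lceil(Z\sigma_j)^{1/2}\rceil,\qquad\Pi_0=1,\qquad\Pi_j=Q_1\cdots Q_j.$$
Let $s\ge0$ be the first index with $\sigma_{s+1}\ge Z\Pi_s^2$, or $s=N$ if there is none. For $j\le s$ we have $Q_j\le Z\Pi_{j-1}$, that is, $Z\Pi_j\le(Z\Pi_{j-1})^2$. It follows that $Z\Pi_s\le Z^{2^N}$.

We treat the nodes with $j>s$ as walls, and we choose a frequency that nearly avoids the others. The walls cut $(0,\pi)$ into subintervals. One of them, say $(\xi,\xi+\ell)$, has $\ell\ge\pi/(2N)$. By the box principle there is an integer $1\le n\le\Pi_s$ such that
$$\dist\big(n(x_j-\xi)/\ell,\mathbb Z\big)\le1/Q_j\qquad\text{for all }j\le s.$$
Put $k=n\pi/\ell$, so that $k\le2N\Pi_s\le Z^{2^N}$. Let $\phi=\sin k(x-\xi)$ on $(\xi,\xi+\ell)$ and $\phi=0$ elsewhere.

Then $(T-k^2)\phi=\sum_jc_j\delta_{x_j}$. For $j\le s$ we have $|c_j|\le\pi\sigma_j/Q_j$. At most two of the remaining coefficients are nonzero, and these have modulus $k$. Therefore
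$$\sum_j\frac{|c_j|^2}{\sigma_j}\le\frac{\pi^2N+8N^2}Z,\qquad\|\phi\|^2=\frac\ell2\ge\frac\pi{4N}.$$
For $Z=\lceil CN^4/\rho\rceil$ with $C$ large, the conclusion of Lemma \ref{quasi} fails at $E=k^2$. So $T$ has an eigenvalue with $|\nu-k^2|<\rho$, and
$$\Lambda\le\re(a\nu)\le\rho+\lambda k^2\le\rho+\lambda Z^{2^{N+1}}.$$
This proves Theorem \ref{lower}.\qed

\end{document}
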